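\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Stable and non-stable limits for subgraph counts in stochastic block models with heavy-tailed edge multiplicities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of copies of a fixed connected simple graph $G$ in a stochastic block model with multiple edges. The multiplicities have regularly varying tails of index $\theta\in(0,1)$, asymptotically proportional for all pairs of classes, so their means are infinite. For power law tails and edge probabilities $n^{-\delta+o(1)}$, with $\delta$ strictly below the threshold exponent of $G$, the count is asymptotically stable. The compound Poisson approximation of Coulson, Gaunt and Reinert \cite{cgr} then holds in Kolmogorov distance once its parameter is multiplied by the relative volume of an explicit polytope, and we determine when this factor equals 1. For general regularly varying laws not depending on $n$, we obtain a stable limit if $G$ is a star or a triangle, or if a multiplicity $Y$ satisfies $\E[Y^\theta\log^+Y]=\infty$. This criterion is also necessary if $G$ has a perfect matching or the tail satisfies a mild regularity condition, and when both hold we identify the non-stable limit. An example shows that necessity can fail when neither holds.
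\end{abstract}

\noindent{\bf AMS 2020 Subject Classification:} Primary 60F05, 05C80, 60E07, 60G70

\section{Introduction}

In networks of messages, citations or transactions, a few pairs of vertices may be joined by very many edges. Subgraph counts are sensitive to such pairs, because the number of copies of a graph at a given position is the product of the multiplicities along its edges. To judge whether an observed count is unusual, one therefore needs its distribution in a null model with heavy-tailed multiplicities.

A natural candidate is the stochastic block multigraph model (SBMM) of Coulson, Gaunt and Reinert \cite{cgr}. Each of $n$ vertices is independently placed in class $a\in\{1,\ldots,Q\}$ with probability $f_a>0$. Given the classes, the numbers of edges between different pairs of vertices are independent, and for a pair with classes $a$ and $b$ this number is distributed as a random variable $Y_{a,b}$. In \cite{cgr}, the Stein-Chen method is used to compare the number of copies of a strictly balanced graph $G$ with a compound Poisson distribution $CP(\bl)$, whose clumps are the copies on a common vertex set. The bounds are expressed through $\max_{a,b}\E Y_{a,b}$. In this paper we ask what happens when this quantity is infinite, and more precisely when the tails are regularly varying with index $\theta\in(0,1)$. Is $CP(\bl)$ still the right approximation? The number of edges has a stable limit; do the other subgraph counts inherit one?

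Stable limits for subgraph counts are known when the heavy tails come from large communities or from hubs \cite{bkl,ho,hot}. For independent edge weights, the closest work that we know concerns weights which are added along a copy. There is a normal approximation for the total \cite{ps}, a limit law for the lightest copy of a strictly balanced graph \cite{fps}, and first order asymptotics for the heaviest copy \cite{cltx}. Outside graph theory, sums of products of heavy-tailed variables are treated in \cite{dr,kv}, and \cite{dr} shows that the behaviour of sample covariances depends on the moment of order $\theta$. The difficulty with subgraph counts is that a single variable enters polynomially many products, so the copies which dominate a first moment calculation need not be present at all.

Our first result, Theorem \ref{power}, concerns power law tails. It covers every connected $G$ with at least three vertices, at every polynomial edge density strictly above the threshold exponent for the appearance of $G$. The count has a stable limit, and the correct compound Poisson approximation is $CP(\nu\bl)$, where $\nu$ is the proportion of a simplex occupied by a certain polytope. We have $\nu=1$ precisely when the edge probability is at most $n^{-1/\alpha(G)+o(1)}$, where $\alpha(G)$ is the graph parameter that appears in the bounds of \cite{cgr}. For triangles in the dense model, $\nu=2/3$.

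Our main results concern a fixed multiplicity law with tail $\PP(Y>y)=y^{-\theta}L(y)$, where $L$ is any slowly varying function. For the number of edges, $L$ affects only the normalisation. For other graphs it can change the type of the limit. Theorem \ref{stable} gives a stable limit whenever
\begin{equation}\label{crit}
\text{$G$ is a star or a triangle,}\quad\text{or}\quad \E[Y^\theta\log^+Y]=\infty .
\end{equation}
Theorem \ref{nec} shows that (\ref{crit}) is necessary if $G$ has a perfect matching, and that it is necessary for every connected $G$ if $L(y^x)\asymp L(y)$ uniformly for $1\le x\le2$. For instance, if $L(y)\sim(\log y)^{-b}$ then the number of triangles is always asymptotically stable, whereas the number of 4-cycles is so if and only if $b\le2$. We are not aware of an earlier appearance of either this criterion or the factor $\nu$.

Section \ref{setup} fixes notation and gives a moment comparison. Section \ref{secpower} treats power laws by the Stein-Chen method, and Section \ref{secrv} proves that (\ref{crit}) is sufficient. Section \ref{further} contains the converse, the form of the non-stable limit for graphs with a perfect matching and regular $L$, and an example showing that the converse needs some extra hypothesis.

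\section{The setup}\label{setup}

\subsection{Subgraph counts in the SBMM}

All fixed graphs are simple, have no isolated vertices, and are identified with their edge sets. We write $v(H)$ and $e(H)$ for the numbers of vertices and edges of $H$. Throughout, $G$ is connected, $v=v(G)$, $k=e(G)$, and $\Gamma$ is the set of copies of $G$ in $K_n$. For $x\in\mathbb{R}^G$ and $H\subseteq G$, let $x(H)=\sum_{e\in H}x_e$. We fix an isomorphism from $G$ to each $\alpha\in\Gamma$ and use it to identify their edges.

Let $Y_e$ be the multiplicity at $e\in K_n$, and call $X_\beta=\prod_{e\in\beta}Y_e$ the \emph{weight} of $\beta\subseteq K_n$. Let $W_n(H)$ and $M_n(H)$ be the sum and the maximum of the weights of the copies of $H$ in $K_n$. The number of copies of $G$ in the SBMM is
\[
W_n=W_n(G)=\sum_{\alpha\in\Gamma}X_\alpha .
\]
If $Z$ is the number of copies on the vertex set $\{1,\ldots,v\}$, then the parameter used in \cite{cgr} is $\bl=(\lambda_i)_{i\ge1}$ with $\lambda_i=\binom nv\PP(Z=i)$. Here $CP(\bl)$ is the law of $\sum_i iN_i$ for independent $N_i\sim Po(\lambda_i)$.

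The class probabilities and the index $\theta\in(0,1)$ are fixed. We let $S_\theta$ be the positive stable variable with $\E\ee^{-zS_\theta}=\exp(-z^\theta)$, and put
\[
t=\theta^{-1}\log n .
\]
The letters $c$ and $C$ denote positive constants which do not depend on $n$, and $n$ is always taken to be large. Convergence in distribution is written $\Rightarrow$, and $d_K$ is the Kolmogorov distance.

\subsection{The Stein-Chen method and regular variation}

Let $(I_\alpha)$ be indicators such that $I_\alpha$ is independent of $\{I_\beta:\beta\notin N_\alpha\}$, where $\alpha\in N_\alpha$. By Theorem 1 of \cite{agg}, the total variation distance between $\sum_\alpha I_\alpha$ and a Poisson variable with the same mean is at most
\begin{equation}\label{agg}
\sum_\alpha\sum_{\beta\in N_\alpha}\E I_\alpha\,\E I_\beta+\sum_\alpha\sum_{\beta\in N_\alpha\setminus\{\alpha\}}\E[I_\alpha I_\beta].
\end{equation}
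Next, suppose that $Y\ge0$ has tail $\bar F(y)=y^{-\theta}L(y)$ with $L$ slowly varying. Then $\bar F(xy)/\bar F(y)\to x^{-\theta}$ as $y\to\infty$, uniformly for $x$ bounded away from 0. For $\sigma<\theta<r$, the theorems of Potter and Karamata \cite[Section 1.5]{bgt} give
\begin{equation}\label{rv}
\bar F(xy)\le Cx^{-\sigma}\bar F(y),\qquad \E\min\{1,(Y/y)^r\}\le C\bar F(y),\qquad x,y\ge1 .
\end{equation}

\subsection{Comparing sums and maxima}\label{seccomp}

Here and in Sections \ref{secrv} and \ref{further} we assume that the laws of the $Y_{a,b}$ do not depend on $n$ and that, with $Y=Y_{1,1}$,
\begin{equation}\label{R}
\bar F(y):=\PP(Y>y)=y^{-\theta}L(y),\qquad \PP(Y_{a,b}>y)\sim w_{a,b}\bar F(y),
\end{equation}
where $L$ is slowly varying and $0<w_{a,b}<\infty$. Write $\|\xi\|_\sigma=(\E\xi^\sigma)^{1/\sigma}$ and $\|\xi\|=\|\xi\|_{\theta/2}$. Our normalising constants are
\[
a_n(H)=\|W_n(H)\|,\qquad a_n=a_n(G).
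\]
Call $\xi\ge0$ \emph{$\kappa$-comparable} if $\kappa^{-1}\bar F(y)\le\PP(\xi>y)\le\kappa\bar F(y)$ for all $y\ge0$. The proof of the next lemma uses the standard decoupling and hypercontraction arguments for multilinear forms; see \cite{ks,kw}.

\begin{lemma}\label{comp}
Let $(\xi_i)$ and $(\xi_i')$ be two finite families of independent $\kappa$-comparable variables with the same index set. For each $d$-element set $J$ of indices let $\gamma_J\ge0$ and $\xi_J=\prod_{i\in J}\xi_i$. If $\sigma,\tau\in(0,\theta)$ and $\theta<r\le1$, then
\[
\Big\|\Big(\sum_J(\gamma_J\xi_J)^r\Big)^{1/r}\Big\|_\sigma\le C\,\big\|\max_J\gamma_J\xi'_J\big\|_\tau,
\]
where $C$ depends only on $\bar F,\kappa,d,r,\sigma$ and $\tau$.
\end{lemma}

\begin{proof}
We may assume that $\sigma\ge\tau$ and that the two families are independent. For $d=1$, discard zero coefficients and let $b$ be the least $y\ge\max_i\gamma_i$ with $\sum_i\bar F(y/\gamma_i)\le1$. Then $\sum_i\bar F(b/(2\gamma_i))\ge\bar F(1)$, so $\PP(\max_i\gamma_i\xi'_i>b/2)\ge c$ and the norm on the right is at least $cb$. For $\sigma<\sigma'<\theta$ and $x\ge1$, (\ref{rv}) gives
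\[
\PP\Big(\sum_i(\gamma_i\xi_i)^r>(xb)^r\Big)\le\sum_i\E\min\Big\{1,\Big(\frac{\gamma_i\xi_i}{xb}\Big)^r\Big\}\le Cx^{-\sigma'},
\]
so the norm on the left is at most $Cb$.

Suppose next that the indices are split into $d$ parts and that every $J$ with $\gamma_J>0$ meets each part. Write $J=\{i\}\cup J'$ with $i$ in the first part. Apply the case $d=1$ conditionally on the other parts, and then exchange the two norms by Minkowski's inequality. This bounds the left-hand side by
\[
C\,\Big\|\,\Big\|\max_i\xi_i'\Big(\sum_{J'}(\gamma_{\{i\}\cup J'}\xi_{J'})^r\Big)^{1/r}\Big\|_{L^\sigma(\xi)}\Big\|_{L^\tau(\xi')}.
\]
The maximum is at most $(\sum_{J'}(\tilde\gamma_{J'}\xi_{J'})^r)^{1/r}$, where $\tilde\gamma_{J'}=\max_i\gamma_{\{i\}\cup J'}\xi'_i$. Induction on $d$ completes this case.

In general, colour the indices independently and uniformly with $d$ colours. Let $\Sigma=\sum_J(\gamma_J\xi_J)^r$, and let $\Sigma'$ be the sum over those $J$ which receive all colours. Since $(\Sigma'/\Sigma)^{\sigma/r}\ge\Sigma'/\Sigma$, the average of $(\Sigma')^{\sigma/r}$ over colourings is at least $d!\,d^{-d}\Sigma^{\sigma/r}$. Now apply the previous case to each colouring.
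\end{proof}

We shall compare the SBMM with a \emph{reference model}, in which the $Y_e$ are independent and $\PP(Y_e=\ee^s)$ is proportional to $\bar F(\ee^s)$ for $s=0,1,\ldots$. These weights are at least 1. They are $\kappa$-comparable for some $\kappa$, as are the $Y_{a,b}$ and the maximum of a fixed number of independent reference weights.

\begin{lemma}\label{basic}
The following hold in the reference model, in the SBMM, and in the SBMM conditioned on the classes, uniformly in the classes.
\begin{enumerate}
\item[(i)] For $0<\sigma<\theta<r\le1$, we have $\|M_n(H)\|_\sigma\asymp\|(\sum_\beta X_\beta^r)^{1/r}\|_\sigma\asymp a_n(H)$, where the sum is over the copies of $H$. Moreover, $\PP(M_n(H)\ge ca_n(H))\ge c$.
\item[(ii)] If $H_1,\ldots,H_j$ are vertex-disjoint subgraphs of $H$, then $\prod_ia_n(H_i)\le Ca_n(H)$.
\item[(iii)] $\log a_n(H)\sim v(H)t$.
\item[(iv)] For $\alpha\in\Gamma$ and $\emptyset\ne H\subseteq\alpha$, the sum $R_H=\sum_{\beta\in\Gamma:\,\beta\cap\alpha=H}X_{\beta\setminus H}$ satisfies $\|R_H\|\le Ca_n/a_n(H)$.
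\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Lemma \ref{comp} and the Paley-Zygmund inequality. By Lemma \ref{comp}, it suffices to prove the rest in the reference model.

For (ii), take $j$ independent reference arrays and choose a heaviest copy of $H_i$ in the $i$th, breaking ties at random. By symmetry, the positions of these copies are uniform and independent of their weights, so they are vertex-disjoint with probability tending to 1. In that case the entrywise maximum of the arrays contains a copy of $H$ whose weight is at least the product of their weights. Apply Lemma \ref{comp} to this maximum.

For (iii), the upper bound follows from (i), since $\E W_n(H)^\sigma\le Cn^{v(H)}$ for each $\sigma<\theta$. For the lower bound we may take $H$ connected, by (ii). With high probability some edge has weight at least $\ee^{(2-\epsilon)t}$, and every vertex lies in at least $v(H)$ edges of weight at least $\ee^{(1-\epsilon)t}$. Embedding a spanning tree greedily then gives $M_n(H)\ge\ee^{(1-\epsilon)v(H)t}$.

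For (iv), let $\tilde R_H\ge R_H$ be the corresponding sum over all $\beta\supseteq H$. Choose a heaviest copy of $H$ in one reference array, and sum over its extensions in an independent one. Applying Lemma \ref{comp} to the maximum of the two arrays gives $\|M_n(H)\|\,\|\tilde R_H\|\le Ca_n$.
\end{proof}

\section{Compound Poisson approximation: the case of power law multiplicities}\label{secpower}

In this section the multigraph may be sparse. We suppose that
\begin{equation}\label{P}
\PP(Y_{a,b}>y)=p\,\PP(Y^*_{a,b}>y)\quad(y\ge0),\qquad \PP(Y^*_{a,b}>y)\sim w_{a,b}\,y^{-\theta},
\end{equation}
where the laws of the $Y^*_{a,b}$ are fixed, $0<w_{a,b}<\infty$, and $p=n^{-\delta+o(1)}\le1$. For $v\ge3$, let
\[
d^*(G)=\max_{\emptyset\ne H\subseteq G}\frac{e(H)}{v(H)},\qquad \alpha(G)=\min_{H\subset G:\,0<v(H)<v}\frac{k-e(H)}{v-v(H)} .
\]
Thus $n^{-1/d^*(G)}$ is the threshold for the appearance of $G$. Put $\psi(H)=v(H)-\delta e(H)$, let $U$ be uniform on the simplex $\{x\in[0,\infty)^G:x(G)=\psi(G)\}$, and define
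\begin{equation}\label{nu}
\nu(G,\delta)=\PP\big(U(H)\le\psi(H)\text{ for all }H\subseteq G\big).
\end{equation}
Finally, let $w(G)$ be the expectation of $\prod_{ij\in G}w_{c_i,c_j}$ over independent classes $c_i$, let $\kappa_\theta=\int_0^\infty y^{-\theta}\ee^{-y}\,dy$, and define $A_n$ by
\[
A_n^\theta=\frac{\kappa_\theta\,w(G)}{(k-1)!}\,|\Gamma|\,p^k\,\big(\psi(G)\log n\big)^{k-1}.
\]

\begin{theorem}\label{power}
Let $G$ be connected with $v\ge3$, and assume (\ref{P}) with $0<\theta<1$ and $0\le\delta<1/d^*(G)$. Then $\nu=\nu(G,\delta)$ is positive and
\[
W_n/A_n\Rightarrow\nu^{1/\theta}S_\theta .
\]
For fixed $q>0$, we have $d_K(\mathcal{L}(W_n),CP(q\bl))\to0$ if and only if $q=\nu$. In particular, $d_K(\mathcal{L}(W_n),CP(\bl))\to0$ if and only if $\delta\ge1/\alpha(G)$.
\end{theorem}

\begin{proof}
We begin with a single copy $\alpha$. Write $Y_e$ as $Y_e^*$ times an independent Bernoulli$(p)$ variable. Given the classes, the quantile transform gives $(Y_e^*)^\theta=w_e\ee^{T_e}\rho_e(T_e)$. Here $w_e$ is the relevant $w_{a,b}$, the $T_e$ are independent standard exponentials, and $\rho_e$ is bounded and tends to 1 at infinity. The sum $T=\sum_{e\in\alpha}T_e$ has a gamma law and is independent of $(T_e/T)_{e\in\alpha}$, which is uniform on the unit simplex. The event $\prod_eY_e^*>y$ implies $T>\theta\log y-C$, and given the latter event, $\min_eT_e\to\infty$ in probability as $y\to\infty$. Hence the factors $\rho_e$ are asymptotically negligible, and averaging over the classes gives
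\[
\PP\Big(\prod_{e\in\alpha}Y_e^*>y\Big)\sim w(G)\,y^{-\theta}\frac{(\theta\log y)^{k-1}}{(k-1)!}.
\]
Moreover, given this event, $(\log Y_e^*/\log y)_{e\in\alpha}$ is asymptotically uniform on the unit simplex. Put $x_e^\alpha=t^{-1}\log Y_e$ when $X_\alpha>0$. Since $\log A_n\sim\psi(G)t$, we obtain
\begin{equation}\label{first}
|\Gamma|\,\PP(X_\alpha>yA_n,\ x^\alpha\in\cD)\to\kappa_\theta^{-1}y^{-\theta}\,\PP(U\in\cD)
\end{equation}
whenever $y>0$ and $\PP(U\in\partial\cD)=0$. By (\ref{rv}), applied to $\prod_eY_e^*$,
\begin{equation}\label{small}
\limsup_{n\to\infty}|\Gamma|\,\E[X_\alpha/A_n;\ X_\alpha\le\epsilon A_n]\le C\epsilon^{1-\theta}.
\end{equation}

For real $\eta$, let $\cD_\eta$ be the set of $x$ with $x(H)<\psi(H)-\eta$ for all $\emptyset\ne H\subsetneq G$. For these $H$ the variable $U(H)$ has a continuous law, so (\ref{first}) applies to $\cD_\eta$, and $\PP(U\in\cD_\eta)\to\nu$ as $\eta\to0$. Fix $\eta>0$. For $\sigma<\theta$, Markov's inequality gives
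\[
\PP\big(M_n(H)\ge\ee^{(\psi(H)+\eta)t}\big)\le n^{\psi(H)-(\sigma/\theta)(\psi(H)+\eta)+o(1)},
\]
which tends to 0 if $\sigma$ is close to $\theta$. So, with high probability, every copy of positive weight has $x^\alpha\in\cD_{-\eta}$.

Let $B$ be a finite union of intervals in $(\epsilon,\infty]$, and let $I_\alpha$ indicate that $X_\alpha/A_n\in B$ and $x^\alpha\in\cD_\eta$. We use (\ref{agg}), with $N_\alpha$ the set of copies sharing a vertex with $\alpha$. Given the classes, $I_\alpha$ has mean $O(n^{-v})$. Hence the first sum in (\ref{agg}) is $O(n^{-1})$, and so is the contribution of edge-disjoint pairs to the second. There are $O(n^{2v-v(H)})$ pairs with $\alpha\cap\beta=H$, where $\emptyset\neq H\subsetneq G$. For such a pair $X_\alpha X_\beta=X_HX_{\alpha\cup\beta}$, so $I_\alpha I_\beta=1$ implies $X_{\alpha\cup\beta}\ge(\epsilon A_n)^2\ee^{-(\psi(H)-\eta)t}$. As $\E X_{\alpha\cup\beta}^\sigma\le Cp^{2k-e(H)}$, these pairs contribute at most
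\[
n^{2\psi(G)-\psi(H)-(\sigma/\theta)(2\psi(G)-\psi(H)+\eta)+o(1)},
\]
which again tends to 0 for $\sigma$ close to $\theta$.

The mean counts and the void probabilities of the point process $\{X_\alpha/A_n:x^\alpha\in\cD_\eta\}$ therefore converge on all such sets $B$. By Kallenberg's criterion \cite[Proposition 3.22]{res}, it converges on $(0,\infty]$ to a Poisson process with intensity $\PP(U\in\cD_\eta)\kappa_\theta^{-1}\theta y^{-\theta-1}dy$, and the sum of its points above $\epsilon$ converges as well. By (\ref{first}), the probability that some other copy has weight above $\epsilon A_n$ is at most $C\epsilon^{-\theta}\PP(U\in\cD_{-\eta}\setminus\cD_\eta)+o(1)$. Letting $\eta\to0$ and then $\epsilon\to0$, and using (\ref{small}), we find that
\[
-\log\E\ee^{-zW_n/A_n}\to\frac{\nu}{\kappa_\theta}\int_0^\infty(1-\ee^{-zy})\theta y^{-\theta-1}dy=\nu z^\theta .
\]

We turn to $CP(q\bl)$. With $\varphi(y)=1-\ee^{-zy/A_n}$, its Laplace exponent at $z/A_n$ is $q\binom nv\E\varphi(Z)$. Summing over copies on $\{1,\ldots,v\}$, we have
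\[
0\le\sum_\alpha\varphi(X_\alpha)-\varphi(Z)\le\sum_{\alpha\ne\beta}\varphi(X_\alpha)\varphi(X_\beta).
\]
By (\ref{first}) and (\ref{small}), $|\Gamma|\E\varphi(X_\alpha)\to z^\theta$. Given $X_\alpha>\epsilon A_n$, the variable $X_{\beta\setminus\alpha}$ is tight, and $X_{\alpha\cap\beta}/A_n\to0$ in probability because $U(H)<\psi(G)$ almost surely for $H\subsetneq G$. Together with (\ref{small}), this gives $n^v\E[\varphi(X_\alpha)\varphi(X_\beta)]\to0$. Thus $CP(q\bl)$, scaled by $A_n$, converges to the law of $q^{1/\theta}S_\theta$. As $S_\theta$ has a continuous law, the assertion about $q$ follows.

To see that $\nu>0$, start from the constant vector $y_e=1/d^*(G)$, which satisfies $y(H)\le v(H)$ for all $H$. Increase coordinates, subject to these constraints, until every edge lies in a set for which equality holds. Since $v(\cdot)$ is submodular, a union of such sets is again such a set, and so $y(G)=v$. Since $G$ is connected, the vector $y^*_{ij}=1/\deg(i)+1/\deg(j)$ has $y^*(G)=v$ and $y^*(H)<v(H)$ for $\emptyset\ne H\subsetneq G$. For small $\epsilon$, the point with coordinates $(1-\epsilon)y_e+\epsilon y_e^*-\delta$ lies in the relative interior of the simplex and in $\cD_0$. Hence $\nu>0$. Finally, $\nu=1$ if and only if all vertices of the simplex satisfy the constraints in (\ref{nu}). This says that $\psi(G)\le\psi(H)$ for all non-empty $H$, which is equivalent to $\delta\ge1/\alpha(G)$.
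\end{proof}

\begin{example}
For the triangle, the only constraints that can fail are $U_e\le2-\delta$, and at most one fails at a time. Therefore
\[
\nu(K_3,\delta)=1-\frac{(1-2\delta)^2}{3(1-\delta)^2}\quad(0\le\delta\le\tfrac12),\qquad \nu(K_3,\delta)=1\quad(\tfrac12\le\delta<1).
\]
When $\delta=0$ and $\theta=1/2$, the law $CP(\bl)$ asymptotically overestimates every quantile of the triangle count by the factor $9/4$.
\end{example}

\begin{example}\label{alloc}
Call $y\in[0,\infty)^G$ an \emph{allocation} if it is obtained by letting each vertex divide one unit of mass among its incident edges. An allocation satisfies $y(H)\le v(H)$ and $y(G)=v$, and the converse holds by the max-flow min-cut theorem. So for $\delta=0$ the polytope in (\ref{nu}) is a Minkowski sum of simplices, one for each vertex; the volumes of such sums are studied in \cite{post}. Relative to the integer lattice, the ambient simplex has volume $v^{k-1}/(k-1)!$. For a tree with degrees $d_i$, removing leaves in turn shows that the polytope is lattice equivalent to the product of the simplices, of volume $\prod_i1/(d_i-1)!$. For a cycle it is a sum of $v$ segments, any $v-1$ of which form a lattice basis, and so has volume $v$. This gives Table \ref{tab}.
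\end{example}

\begin{table}[ht]
\centering
\caption{The range of validity of $CP(\bl)$, and the correction factor at $\delta=0$}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}
\hline
$G$ & $\delta<1/d^*(G)$ with $\nu=1$ & $\nu(G,0)$\\
\hline
tree on $v$ vertices & $1\le\delta<\frac{v}{v-1}$ & $\frac{(v-2)!}{v^{v-2}\prod_i(d_i-1)!}$\\
cycle on $v$ vertices & $\frac{v-2}{v-1}\le\delta<1$ & $\frac{v!}{v^{v-1}}$\\
\hline
\end{tabular}
\end{table}

\section{Stable limits: extension to regularly varying multiplicities}\label{secrv}

We now return to assumption (\ref{R}). For general $L$ there is no analogue of the explicit formula (\ref{first}), and the relevant copies may lie close to the boundary of the polytope. We therefore use a polytope whose faces are located by the constants $a_n(H)$ themselves.

If $X_\alpha>0$, its \emph{level vector} $s^\alpha$ has coordinates $\lfloor\log Y_e\rfloor$. For $s\in\{0,1,\ldots\}^G$ and $K>0$, let
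\begin{gather*}
D_H(s)=\log a_n(H)-s(H),\\
\cP_n(K)=\{s:D_G(s)\le K,\ D_H(s)\ge-K\text{ for all }\emptyset\ne H\subseteq G\}.
\end{gather*}
Put $g(s)=L(\ee^s)$, so that $g(s+1)/g(s)\to1$, and define a measure by
\begin{equation}\label{mu}
\mu_n(s)=n^v\ee^{-\theta s(G)}\prod_{e\in G}g(s_e).
\end{equation}
The expected number of copies with level vector $s$ is at most $C\mu_n(s)$ in the SBMM and at least $c\mu_n(s)$ in the reference model. Also, $\E[Y^\theta\log^+Y]=\int_0^\infty(1+\theta s)g(s)\,ds$ is finite if and only if $\sum_s(1+s)g(s)<\infty$. A single edge counts as a star.

\begin{theorem}\label{stable}
Let $G$ be connected, and assume (\ref{R}) with $0<\theta<1$. If $G$ is a star or a triangle, or if $\E[Y^\theta\log^+Y]=\infty$, then $W_n/a_n\Rightarrow S_\theta/\|S_\theta\|$.
\end{theorem}

The proof rests on two lemmas. The first needs only (\ref{R}).

\begin{lemma}\label{bounded}
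For every connected $G$ and every $K$, the sequence $\mu_n(\cP_n(K))$ is bounded.
\end{lemma}

\begin{proof}
Work in the reference model. We have $W_n=\sum_{H\subseteq\alpha}X_HR_H$, where the $R_H$ are independent of the weights on $\alpha$ and $\|R_\emptyset\|\le Ca_n$. By Lemma \ref{basic}(iv) and Markov's inequality, $\PP(W_n\le C_Ka_n\mid s^\alpha=s)\ge1/2$ for all $s\in\cP_n(K)$. Let $N$ be the number of $\alpha$ with $s^\alpha\in\cP_n(K)$. Each of them has weight at least $\ee^{-K}a_n$, so
\[
c\,\mu_n(\cP_n(K))\le\E N\le2\,\E[N;\,W_n\le C_Ka_n]\le2C_K\ee^K.\qedhere
\]
\end{proof}

The second lemma is the only place where (\ref{crit}) is used. It says that a heavy copy of $G$ does not contain one of the heaviest copies of a graph with fewer vertices. The idea is that any set of level vectors violating this has many disjoint translates, whose total mass contradicts Lemma \ref{bounded}.

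\begin{lemma}\label{key}
Assume (\ref{crit}). If $H_0\subset G$ and $0<v(H_0)<v$, then for all $K$ and $K_0$,
\[
\mu_n\{s\in\cP_n(K):D_{H_0}(s)\le K_0\}\to0 .
\]
\end{lemma}

\begin{proof}
Suppose not. Map this set into a finite product of copies of the compact interval $[-K,\infty]$, by recording all the $s_e$ and all the $D_H(s)$. By Lemma \ref{bounded}, the images of $\mu_n$ converge weakly along a subsequence to a finite non-zero measure. Some pattern of finite and infinite coordinates has positive limiting mass. Applying the portmanteau theorem to open sets, and taking a diagonal sequence, we obtain the following. There are an edge set $F\subseteq G$, a family $\mathcal{T}$ of subgraphs containing $H_0$ and $G$, constants $\eta,K_1>0$, numbers $\omega_n\to\infty$, and sets $\cS_n\subseteq\cP_n(K)$ with $\mu_n(\cS_n)\ge\eta$, on which
\begin{align*}
s_e&\ge\omega_n\quad(e\in F), & s_e&\le K_1\quad(e\notin F),\\
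D_H(s)&\ge\omega_n\quad(H\notin\mathcal{T}), & D_H(s)&\le K_1\quad(H\in\mathcal{T}).
\end{align*}
Choose $s^{(n)}\in\cS_n$ and let $x$ be a limit point of $s^{(n)}/t$. Then $x$ vanishes outside $F$. By Lemma \ref{basic}(iii), $x(H)\le v(H)$ for all $H$, with equality for $H\in\mathcal{T}$. In particular $v=x(G)=x(F)\le v(F)$, so $F$ covers every vertex.

Call $d\in\mathbb{R}^G$ \emph{admissible} if $d(G)=0$, $d(H)\le0$ for $H\in\mathcal{T}$, and $d_e\ge0$ for $e\notin F$. The admissible vectors form a convex cone, which contains $y-x$ for every allocation $y$ (see Example \ref{alloc}). Let $d$ be fixed and admissible, and round it down coordinatewise to $\lfloor d\rfloor$. Then $\cS_n+\lfloor d\rfloor\subseteq\cP_n(K+k)$ for large $n$. Since $\lfloor d\rfloor(G)\le0$ and $g(s+1)/g(s)\to1$,
\begin{equation}\label{shift}
\mu_n(\cS_n+\lfloor d\rfloor)\ge(\eta-o(1))\prod_{e\notin F}\min_{0\le j\le K_1}\frac{g(j+\lfloor d_e\rfloor)}{g(j)} .
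\end{equation}

Suppose first that $F$ is connected. Let $y$ be the allocation in which each vertex divides its mass equally among its edges in $F$, and put $d=y-x$. Some edge of $F$ leaves the vertex set of $H_0$, so $d(H_0)=y(H_0)-v(H_0)<0$. On $\cS_n+\lfloor jNd\rfloor$, the value of $D_{H_0}$ lies in $jN|d(H_0)|+[-K,K_1+k]$. For a large integer $N$, the translates with $j=0,1,\ldots$ are therefore disjoint. As $d$ vanishes outside $F$, each has mass at least $\eta-o(1)$ by (\ref{shift}). Taking a large fixed number of them contradicts Lemma \ref{bounded} for $\cP_n(K+k)$.

Suppose now that $F$ is disconnected. Then $G$ has two disjoint edges, so it is neither a star nor a triangle, and (\ref{crit}) gives $\sum_s(1+s)g(s)=\infty$. Choose components $F_1,F_2$ of $F$ which are joined by an edge $e_0=u_1u_2$ of $G$, with $u_i$ in $F_i$. On $\cS_n$, Lemma \ref{basic}(ii) gives
\[
D_{F_i}(s)+D_{F\setminus F_i}(s)\le C+\log a_n-s(F)\le C+K+kK_1,
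\]
and hence $F_1,F_2\in\mathcal{T}$. Let $y^{(i)}$ be the allocation $y$ above, except that $u_i$ gives all its mass to $e_0$. Then $d^{(i)}=y^{(i)}-x$ equals 1 at $e_0$ and 0 at the other edges outside $F$. Also, $d^{(i)}(F_j)$ is $-1$ if $j=i$ and 0 otherwise. For a large integer $N$, the sets
\[
\cS_n+\big\lfloor N(j_1d^{(1)}+j_2d^{(2)})\big\rfloor,\qquad j_1,j_2=0,1,\ldots,
\]
are disjoint, as one sees from the values of $(D_{F_1},D_{F_2})$. By (\ref{shift}), each has mass at least $c\,g(N(j_1+j_2))$ for large $n$, with $c$ independent of $j_1,j_2$. But
\[
\sum_{j_1,j_2\ge0}g(N(j_1+j_2))=\sum_{j\ge0}(j+1)g(Nj)=\infty,
\]
so a large finite collection of these sets again contradicts Lemma \ref{bounded}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
Put $\xi_n=W_n/a_n$. We derive a differential equation for the Laplace transform of any limit point of $\xi_n$.

\emph{Step 1: truncation.} Let $I_\alpha$ indicate that $X_\alpha>0$ and $s^\alpha\in\cP_n(K)$, and let $\xi_{n,K}=\sum_\alpha I_\alpha X_\alpha/a_n$. Outside an event of probability $C\ee^{-K\theta/2}$, we have $M_n(H)\le\ee^Ka_n(H)$ for all $H\subseteq G$. A copy with $I_\alpha=0$ then has $X_\alpha\le\ee^{k-K}a_n$, so for $\theta<r<1$,
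\[
0\le\xi_n-\xi_{n,K}\le\ee^{(k-K)(1-r)}\sum_\alpha(X_\alpha/a_n)^r .
\]
The last sum is tight by Lemma \ref{basic}(i). Hence $\xi_n-\xi_{n,K}\to0$ in probability as $K\to\infty$, uniformly in $n$. This step does not use (\ref{crit}).

\emph{Step 2: factorisation.} Fix $\alpha$, $K$ and $z>0$. For $e\in\alpha$, let $Y_eB_e$ be the total weight of the copies which contain $e$ and have the same vertex set as $\alpha$, where $B_e$ does not involve $Y_e$. Put
\[
\chi_e=\Big(1-\frac{\log X_{\alpha\setminus\{e\}}}{\log a_n}\Big)^+,
\]
with $\chi_e=0$ if $X_{\alpha\setminus\{e\}}=0$. Then $\chi_e\in[0,1]$ does not involve $Y_e$ either. When $I_\alpha=1$, we have $\chi_e=\log Y_e/\log a_n+o(1)$ and so $\sum_e\chi_e=1+o(1)$. We claim that
\begin{equation}\label{factor}
\E[\xi_{n,K}\ee^{-z\xi_n}]=J_{n,K}(z)\,\E\ee^{-z\xi_n}+o(1),
\end{equation}
where
\[
J_{n,K}(z)=|\Gamma|\sum_{e\in\alpha}\E\Big[I_\alpha\chi_e\frac{X_\alpha}{a_n}\ee^{-zY_eB_e/a_n}\Big].
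\]
By Lemma \ref{bounded}, $|\Gamma|\E[I_\alpha X_\alpha/a_n]\le C_K$. So the measures $d\mathbb{Q}_e=|\Gamma|I_\alpha\chi_e(X_\alpha/a_n)\,d\PP$ have bounded mass, $\mathbb{Q}_e(\chi_e\le\epsilon)\le C_K\epsilon$, and the left side of (\ref{factor}) is $\sum_e\int\ee^{-z\xi_n}d\mathbb{Q}_e+o(1)$.

Let $W'$ be the total weight of the copies which are vertex-disjoint from $\alpha$. It is independent of the multiplicities within the vertex set of $\alpha$. By exchangeability, $\E[(W_n-W')/W_n;W_n>0]\le v^2/n$, so $(W_n-W')/a_n\to0$ in probability. To prove (\ref{factor}), it remains to show that $(W_n-W'-Y_eB_e)/a_n\to0$ in $\mathbb{Q}_e$-measure. Now
\[
0\le W_n-W'-Y_eB_e\le R'+\sum_HX_HR_H,
\]
where $R'$ is the total weight of the copies sharing a vertex but no edge with $\alpha$, and $H$ runs over the non-empty subsets of $\alpha$ with $v(H)<v$ or $e\notin H$.

We have $R'\le W_n-W'$. Conditioning on the multiplicities on $\alpha$ affects $R'$ only through the classes of $v$ vertices, and so increases probabilities by a factor of at most $(\min_af_a)^{-v}$. Thus $R'/a_n\to0$ in $\mathbb{Q}_e$-measure. By Lemma \ref{basic}(iv), the conditional norm of $X_HR_H/a_n$ is at most $C\exp(-D_H(s^\alpha))$. If $v(H)<v$, then $D_H(s^\alpha)\to\infty$ in $\mathbb{Q}_e$-measure by Lemma \ref{key}. If $v(H)=v$ and $e\notin H$, the same holds because $D_H(s^\alpha)\ge(\chi_e-o(1))\log a_n$, by Lemma \ref{basic}(iii). This proves (\ref{factor}).

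\emph{Step 3: scaling.} Let $z,z'>0$, $\zeta=z/z'$ and $K'=K+|\log\zeta|+1$. We claim that
\begin{equation}\label{scale}
J_{n,K}(z)\le\zeta^{\theta-1}J_{n,K'}(z')+o(1).
\end{equation}
In the term indexed by $e$ we may assume $\chi_e>\epsilon$, at a cost of $C_K\epsilon$. Condition on the classes and on all multiplicities except $Y_e$. The values of $Y_e$ giving $I_\alpha=1$, if there are any, are those in an interval $[y,qy)$ with $\ee\le q\le\ee^{2K+1}$ and $y\ge\ee^{-K}a_n^\epsilon$. Every value in $[\zeta y,\zeta qy)$ gives $s^\alpha\in\cP_n(K')$.

Let $\varphi(u)=u\exp(-zyB_eu/a_n)$ for $1\le u<q$, and $\varphi(u)=0$ otherwise. Apart from the common factor $\chi_eX_{\alpha\setminus\{e\}}/a_n$, the conditional expectation in $J_{n,K}(z)$ equals $y\,\E\varphi(Y_e/y)$, and that in $J_{n,K'}(z')$ is at least $\zeta y\,\E\varphi(Y_e/(\zeta y))$. The total variation of $\varphi$ is at most $2q$. So, by the uniform convergence of the tail ratios,
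\[
\E\varphi(Y_e/y')=\PP(Y_e>y')\Big(\int\varphi(u)\theta u^{-\theta-1}du+o(1)\Big)\quad\text{as }y'\to\infty,
\]
uniformly over all these functions $\varphi$. Taking $y'=y$ and $y'=\zeta y$ gives
\[
y\,\E\varphi(Y_e/y)=\zeta^{\theta-1}\,\zeta y\,\E\varphi(Y_e/(\zeta y))+o\big(y\PP(Y_e>y)\big).
\]
Since $q\ge\ee$, we have $y\PP(Y_e>y)\le C\E[Y_e;y\le Y_e<qy]$. The errors therefore sum to $o(1)|\Gamma|\E[I_\alpha X_\alpha/a_n]=o(1)$. Letting $\epsilon\to0$ proves (\ref{scale}).

Finally, $(\xi_n)$ is tight. Let $\xi_n\Rightarrow\xi$ along a subsequence, and let $\phi(z)=\E\ee^{-z\xi}$. As $u\ee^{-zu}$ is bounded, Step 1 and (\ref{factor}) show that $J_{n,K}(z)$ approaches $-\phi'(z)/\phi(z)$ as $n\to\infty$ and then $K\to\infty$. Using (\ref{scale}) in both directions, we see that $z^{1-\theta}\phi'(z)/\phi(z)$ is constant. So $\xi$ is distributed as a non-negative multiple of $S_\theta$. By Lemma \ref{basic}(i), the variables $\xi_n^{\theta/2}$ are uniformly integrable, whence $\|\xi\|=1$. This determines the multiple.
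\end{proof}

\begin{remark}
The last display in the proof of Lemma \ref{key} explains the logarithm in (\ref{crit}). To raise an edge between two heavy components by $j$ levels at constant total weight, the components must give up $j$ levels between them, and they can do so in $j+1$ ways.
\end{remark}

\section{Further results}\label{further}

\subsection{Necessity of the moment condition}

Let $m(H)$ be the size of a largest matching in $H$. The connected graphs with $m(G)=1$ are the stars and the triangle. We say that $W_n$ is \emph{asymptotically stable} if some affine normalisation of the whole sequence converges to a non-degenerate stable law, of any index. We shall use the regularity condition
\begin{equation}\label{reg}
L(y^x)\asymp L(y)\quad\text{as $y\to\infty$, uniformly for }1\le x\le2,
\end{equation}
which holds for all products of powers of iterated logarithms.

\begin{theorem}\label{nec}
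Let $G$ be connected with $m(G)\ge2$. Assume (\ref{R}) with $0<\theta<1$, and let $\E[Y^\theta\log^+Y]<\infty$. If $G$ has a perfect matching, or if (\ref{reg}) holds, then $W_n$ is not asymptotically stable. Under (\ref{reg}), moreover,
\begin{equation}\label{order}
a_n^\theta\asymp n^vL(n)^{v-m(G)}(\log n)^{v-2m(G)} .
\end{equation}
\end{theorem}

We first choose a sequence of triples $(n,u,\eta)$, with $u$ an integer, $n\to\infty$, $0\le\eta\to0$ and $n^2\bar F(\ee^u)\asymp1$, such that $\tilde g(s)=\ee^{\eta s}g(s)$ satisfies
\begin{equation}\label{tilt}
\sum_{s\le u}(1+s)\tilde g(s)\le C,\qquad \tilde g(s)\le C\tilde g(u)\quad\text{for }\frac{u}{3k}\le s\le u .
\end{equation}
Under (\ref{reg}) we take $\eta=0$ and use every $n$. Otherwise we tilt, in the spirit of the arguments for lower limits of convolution tails in \cite{fk}. Let $\Sigma=\sum_s(1+s)g(s)$. For $\eta>0$ we have $\tilde g(s)\to\infty$, so there is a least $u'$ with $\sum_{s\le u'}(1+s)\tilde g(s)\ge2\Sigma$. This sum is at most $C$, because consecutive terms have bounded ratio. Let $u$ maximise $(1+s)^3\tilde g(s)$ over $s\le u'$; then (\ref{tilt}) holds. For fixed $D$ and small $\eta$, the terms with $D\le s\le u'$ sum to at least $\Sigma$, so the maximum is at least $\Sigma/\sum_{s\ge D}(1+s)^{-2}\ge D\Sigma$. Hence $u\to\infty$ as $\eta\to0$, and we take $n=\lceil\bar F(\ee^u)^{-1/2}\rceil$.

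Along this sequence put $\theta'=\theta+\eta$, $\ell_0=\tilde g(u)$, $\ell_1=\min\{u\ell_0,\sqrt{\ell_0}\}$ and
\[
h_1=\frac{\log(n\ell_1)}{\theta'},\qquad h_2=\frac{\log(\ell_0/\ell_1^2)}{\theta'}\ge0,\qquad h(H)=v(H)h_1+m(H)h_2 .
\]
Then $h(K_2)=u+O(1)$, and $h_1\sim u/2$ because $\log\ell_0=o(u)$. For fixed $K$, (\ref{tilt}) remains true with the range of $s$ extended to $u+K$ and $C$ replaced by $C_K$. It follows that
\begin{equation}\label{ell}
\sum_{u/(3k)\le s\le u+K}\tilde g(s)\le C_K\min\{u\ell_0,1/u\}\le C_K\ell_1 .
\end{equation}

\begin{lemma}\label{upper}
Along the chosen sequence, $a_n(H)\le C\ee^{h(H)}$ for every non-empty $H\subseteq G$.
\end{lemma}

\begin{proof}
By Lemma \ref{basic}(i), it suffices to show that $M_n(H)\ee^{-h(H)}$ is tight. We use induction on $v(H)$. For a single edge this follows from the choice of $u$, and for disconnected $H$ from the additivity of $h$ over components. So let $H$ be connected with vertex set $V$, where $|V|\ge3$. Put $m=m(H)$, and define $\mu_n$ by (\ref{mu}) with $H$ in place of $G$.

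Call a level vector $s$ \emph{$K$-regular} if $s(H')\le h(H')+K$ for all $H'\subset H$ with $v(H')<v(H)$. In particular, all its coordinates are at most $u+K+C$. By induction, the probability that some copy of $H$ of positive weight is not $K$-regular tends to 0 as $K\to\infty$, uniformly in $n$. It is therefore enough to prove that, for integers $N\ge h(H)-K$,
\begin{equation}\label{goal}
\mu_n\{s:s\text{ is $K$-regular},\ s(H)=N\}\le C_K\ee^{-\theta'(N-h(H))},
\end{equation}
and then to sum over $N\ge h(H)+K'$, with $K'$ large in terms of $K$.

Let $s$ belong to this set. For $U\subseteq V$, let $s[U]$ be the total level of the edges inside $U$. Deleting any vertex leaves total level at most $h(H)-h_1+K$, so the edges at that vertex have total level at least $h_1-2K$. Hence $F=\{e:s_e\ge u/(3k)\}$ covers $V$. We fix $F$, and let $V_1,\ldots,V_j$ be the vertex sets of its components, so that $j\le m$. Call an edge of $H$ a \emph{cross edge} if it joins different $V_i$, and fix the levels of the cross edges.

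Let $U$ be a union of $i$ of the components, where $0<i<j$. A matching inside $U$ has at most $m-(j-i)$ edges, and one inside $V\setminus U$ has at most $m-i$. Write $\partial_U$ for the total level of the edges between $U$ and $V\setminus U$. Regularity on both sides gives
\[
-2K-\partial_U\le s[U]-|U|h_1-ih_2\le(m-j)h_2+K .
\]
Contract each $V_i$ to a point, and choose a spanning tree of cross edges with maximal total level. Removing a tree edge $e$ defines a cut $(U_e,V\setminus U_e)$ all of whose edges have level at most $s_e$, so $\partial_{U_e}\le ks_e$. The $j-1$ numbers $s[U_e]$, together with $N$, determine $s[V_1],\ldots,s[V_j]$. The number of possibilities for the latter is thus at most
\[
C_K\big(1+(m-j)h_2\big)^{j-1}\prod_{e\text{ cross}}(1+s_e).
\]

Given $s[V_i]$, we sum $\prod\tilde g(s_e)$ over the levels of the edges inside $V_i$. Take a spanning tree of $V_i$ within $F$. The level of one of its edges is determined by all the other levels, and contributes a factor of at most $C_K\ell_0$. Each of the other $|V_i|-2$ tree edges contributes at most $C_K\ell_1$, by (\ref{ell}), and each remaining edge at most $C_K$. Lastly, the sum of $(1+s_e)\tilde g(s_e)$ over the level of a cross edge is at most $C_K$. Since
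\[
\mu_n(s)=n^{|V|}\ee^{-\theta'N}\prod_e\tilde g(s_e),\qquad n^{|V|}\ell_0^j\ell_1^{|V|-2j}=\ee^{\theta'(h(H)-(m-j)h_2)},
\]
the contribution of $F$ to (\ref{goal}) is at most
\begin{equation}\label{Fbound}
C_K\big(1+(m-j)h_2\big)^{j-1}\ee^{-\theta'(m-j)h_2}\,\ee^{-\theta'(N-h(H))}.
\end{equation}
As $(m-j)h_2\ge0$, this proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
Put $m=m(G)$. Take a maximum matching, and attach each unmatched vertex to a neighbour, which is necessarily matched. By maximality, this covers the vertices of $G$ by disjoint stars $T_1,\ldots,T_m$. We claim that $a_n(T)\ge c\,\ee^{h(T)}$ for each of these stars $T$.

For a single edge this follows from $n^2\bar F(\ee^u)\asymp1$, which settles the case of a perfect matching. Under (\ref{reg}), we have $u^2\ell_0\le C\sum_{u/2\le s\le u}sg(s)\to0$, so $\ell_1=u\ell_0$. Let $T$ have $q\ge2$ edges. For small fixed $\epsilon$, there are at least $cu^{q-1}$ level vectors on $T$ with $s(T)=\lfloor\log a_n(T)\rfloor$ and $|s_e/t-1-1/q|\le\epsilon$ for all $e$. By Lemma \ref{basic}(iii), they lie in the set $\cP_n(1)$ for the graph $T$. Each has mass at least $cn^{q+1}a_n(T)^{-\theta}\ell_0^q$. Lemma \ref{bounded} now gives $a_n(T)^\theta\ge cn^{q+1}\ell_0\ell_1^{q-1}=c\,\ee^{\theta h(T)}$, as claimed.

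Let $G_1$ be the subgraph of $G$ induced by the vertices of $T_1$, and $G_2$ the subgraph induced by the other vertices. Since $\sum_ih(T_i)=h(G)$, Lemmas \ref{basic}(ii) and \ref{upper} yield
\begin{equation}\label{split}
a_n\asymp a_n(G_1)\,a_n(G_2)\asymp\ee^{h(G)}
\end{equation}
along our sequence. Under (\ref{reg}), this is (\ref{order}).

Divide the $n$ vertices into $v$ nearly equal parts, indexed by the vertices of $G$. Let $M_i$ be the largest weight of a copy of $G_i$ with each vertex in its own part. Then $M_1$ and $M_2$ are independent. By Lemma \ref{basic}(i) and symmetry, $\PP(M_i\ge b)\ge c$ for some $b\asymp a_n(G_i)$. For $e\in G_i$ and $x\ge1$, let $\mathcal{E}_e(x)$ be the event that some such copy has weight at least $xb$ and multiplicity at least $xb^{1/k}$ at $e$. For some $e$ we have $\PP(\mathcal{E}_e(1))\ge c/k$.

Condition on the classes, and on all multiplicities except those between the two parts joined by $e$. Then $\mathcal{E}_e(x)$ is a union of independent events $\{Y_{e'}\ge xy_{e'}\}$, where $y_{e'}\in[b^{1/k},\infty]$ does not depend on $x$. For fixed $x$ and large $n$, each has at least $\frac12x^{-\theta}$ times its probability at $x=1$. By concavity, $1-\prod_l(1-\gamma p_l)\ge\gamma(1-\prod_l(1-p_l))$ for $\gamma,p_l\in[0,1]$. Hence
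\[
\liminf\PP(M_i\ge xb)\ge cx^{-\theta},\qquad x\ge1 .
\]

Given the two maximising copies, the edges needed to complete them to a copy of $G$ are all present with probability at least $c$. So $\PP(W_n\ge y)\ge c\,\PP(M_1M_2\ge y)$ for all $y$. Pass to a subsequence along which $W_n/a_n\Rightarrow\xi$ and both $M_i/a_n(G_i)$ converge. The product of two independent variables with tail $x^{-\theta}$ on $[1,\infty)$ has tail $x^{-\theta}(1+\theta\log x)$. By (\ref{split}) and stochastic domination, it follows that
\[
\PP(\xi\ge x)\ge cx^{-\theta}\log x\quad\text{for large }x .
\]
So $\xi$ is neither degenerate nor stable with index at least $\theta$. It is not stable with a smaller index either, since $\E\xi^\sigma<\infty$ for all $\sigma<\theta$ by Lemma \ref{basic}(i). By the convergence of types theorem, $W_n$ is not asymptotically stable.
\end{proof}

Theorems \ref{stable} and \ref{nec} combine as follows.

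\begin{corollary}
Let $G$ be connected, and assume (\ref{R}) with $0<\theta<1$. If $G$ has a perfect matching or (\ref{reg}) holds, then $W_n$ is asymptotically stable if and only if (\ref{crit}) holds. In particular, the stars and the triangle are the only connected graphs whose counts are asymptotically stable for every slowly varying $L$.
\end{corollary}

\subsection{The non-stable limit}

For graphs with a perfect matching, and under (\ref{reg}), the limit can be written down. Let $\zeta_1>\zeta_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $\theta y^{-\theta-1}dy$. In the complete graph on $\{1,2,\ldots\}$, call $\{2i-1,2i\}$ a \emph{special} edge and give it weight $\zeta_i$. Independently for each $i$, give its endpoints the classes $(a,b)$ with probability proportional to $f_af_bw_{a,b}$. Given the classes, give all other edges independent multiplicities as in the SBMM. Let $\Xi(G)$ be the total weight of the copies of $G$ which contain $v/2$ special edges. Choose $b_n$ so that $\binom n2\PP(Y_e>b_n)\to1$.

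\begin{theorem}\label{limit}
Let $G$ be connected, with $v\ge4$ and a perfect matching. Assume (\ref{R}) with $0<\theta<1$, (\ref{reg}) and $\E[Y^\theta\log^+Y]<\infty$. Then $\Xi(G)$ is almost surely finite, its law is not stable, and $W_n/b_n^{v/2}\Rightarrow\Xi(G)$.
\end{theorem}

\begin{proof}
We have $b_n\asymp\ee^u$, and so $a_n\asymp b_n^{v/2}$ by (\ref{split}). Let $W_n^\epsilon$ be the total weight of the copies which have a perfect matching with all multiplicities above $\epsilon b_n$. Given the classes, the edges are independent, and the class proportions converge. Hence the values $Y_e/b_n$ exceeding $\epsilon$, marked by the classes of their endpoints, converge to the marked points $\zeta_i>\epsilon$. The corresponding edges are vertex-disjoint with high probability. Given these edges and the classes, the other multiplicities are independent and are conditioned only to be at most $\epsilon b_n$. Therefore $W_n^\epsilon/b_n^{v/2}\Rightarrow\Xi^\epsilon$, the part of $\Xi(G)$ using only special edges of weight above $\epsilon$. As $\epsilon\downarrow0$, $\Xi^\epsilon$ increases to $\Xi(G)$, which is finite because $W_n/b_n^{v/2}$ is tight.

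It remains to show that $(W_n-W_n^\epsilon)/a_n\to0$ in probability, as $n\to\infty$ and then $\epsilon\to0$. By Step 1 of the proof of Theorem \ref{stable}, Lemma \ref{upper} and (\ref{split}), we need only consider $K$-regular level vectors with $|s(G)-h(G)|\le K$, for fixed $K$. Since $u^2\ell_0\to0$, we have $h_2\to\infty$. So by (\ref{Fbound}) the vectors with $j<v/2$ have mass $o(1)$. If $j=v/2$, then $F$ is a perfect matching. The same calculation shows that the vectors in which some cross edge has level above $D$ have mass at most $C_K\sum_{s>D}(1+s)g(s)$, which is small for large $D$. In the remaining vectors $s(F)\ge uv/2-C_K-kD$, and each level is at most $u+C_K$. So every edge of $F$ has level at least $u-C_K'-kD$, and the copy is counted in $W_n^\epsilon$ for small $\epsilon$. This proves the convergence. The limit is not stable by the tail estimates in the proof of Theorem \ref{nec}.
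\end{proof}

\subsection{A stable limit without the moment condition}

Theorem \ref{nec} becomes false if both the perfect matching and (\ref{reg}) are dropped.

\begin{example}
Let $G=K_{2,3}$, $Q=1$ and $\Lambda=\bigcup_{j\in\mathbb{Z}}(8/3)^j[1,1.3]$. Choose the law of $Y$ so that
\[
g(s)\sim(1+s)^{-3}\exp\big(-\mathrm{dist}(s,\Lambda)/\sqrt{1+s}\,\big).
\]
This is possible, and $L$ is slowly varying, because the logarithm of the right-hand side has Lipschitz constant $O(s^{-1/2})$ near $s$. Clearly $\E[Y^\theta\log^+Y]<\infty$. We show that $W_n/a_n\Rightarrow S_\theta/\|S_\theta\|$ nevertheless. It suffices to rule out a disconnected $F$ in the proof of Lemma \ref{key}.

Consider the following five vectors $x\in[0,\infty)^G$:
\begin{itemize}
\item $5/4$ on a spanning tree and 0 elsewhere;
\item 1 on five edges and 0 on the sixth;
\item $5/6$ on all edges;
\item $40/23$ on one edge and $15/23$ on the others;
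\item $10/7$ on two edges and $15/28$ on the others.
\end{itemize}
Each has $x(G)=5$ and $x(H)\le v(H)$ for all $H$, and its non-zero entries agree up to a factor $8/3$. The sequence $\frac{15}{28},\frac{15}{23},\frac56,1,\frac54,\frac{10}{7}$ spans a factor $8/3$, and its consecutive ratios are below $1.3$. So, for every $t$, one of the five vectors has $tx_e\in\Lambda\cup\{0\}$ for all $e$. The constant vector $5/6$ satisfies all constraints with $\emptyset\ne H\subsetneq G$ strictly. Moving a fraction $\epsilon$ of the way towards it and using Lemma \ref{basic}(iii), we find $s\in\cP_n(1)$ within $C\epsilon t$ of $tx$. For this vector, $\prod_eg(s_e)\ge\exp(-C\sqrt{\epsilon t})$ when $n$ is large. As $\epsilon$ is arbitrary, Lemma \ref{bounded} gives $n^5a_n^{-\theta}\le\exp(o(\sqrt t))$.

A disconnected $F$ covering the vertices of $K_{2,3}$ consists of an edge and a path with two edges. On these edges, every limit point of $s/t$ with $s\in\cS_n$ has the form $(2,y,3-y)$, where $1\le y\le2$. There is no $t'>0$ for which $2t'$, $yt'$ and $(3-y)t'$ all lie in $\Lambda$. Indeed, the gaps of $\Lambda$ have ratio greater than 2, so the three numbers would lie in the same interval of $\Lambda$, and this would give $3t'\ge2\cdot2t'/1.3>3t'$. By compactness and the scale invariance of $\Lambda$, every $s\in\cS_n$ has a coordinate at distance at least $ct$ from $\Lambda$. Therefore $\mu_n(\cS_n)\le Ct^6\exp(o(\sqrt t)-c\sqrt t)\to0$, which contradicts the choice of $\cS_n$.
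\end{example}

\begin{remark}
Fixed multigraphs are also counted in \cite{cgr}. If every edge of $G$ is replaced by $j$ parallel edges, the count is obtained by replacing $Y_e$ with $\binom{Y_e}{j}$. If the multiplicities have tail index $\theta\in(0,j)$, then these variables have index $\theta/j<1$, and all our results apply to them. The moment in (\ref{crit}) is again $\E[Y^\theta\log^+Y]$. We have not treated fixed multigraphs with unequal multiplicities, the boundary index 1, or general slowly varying $L$ in the sparse model.
\end{remark}

\end{document}
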